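# A Short Proof of the Greedy Guarantee for Constrained Submodular Vaccine Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Peptide vaccine design can be posed as maximizing a monotone submodular function over small independent sets of a similarity graph. Dai and Gifford showed that a greedy algorithm has three approximation guarantees for this problem. One is quoted from the literature, and the other two are proved by assigning optimal peptides to greedy ones. We derive all three from one inequality, whose proof is a single telescoping sum taken in the order in which the algorithm removes its candidates. The argument builds no assignment and uses no outside result.

## 1 Introduction

A peptide vaccine contains a few protein fragments, and which of them are displayed to the immune system varies between recipients. A good design gives most recipients several displayed peptides while avoiding near duplicates. Dai and Gifford (2023) model this with a submodular objective, a budget of $k$ peptides, and a graph of forbidden pairs. They optimize the model with a greedy algorithm called Optivax-P.

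Their main theorem (Theorem 3, both there and here) bounds the quality of the greedy design. If the graph has no edges, the design attains a fraction $1-e^{-1}$ of the optimum. If the graph has maximum degree $\Delta>0$, it attains a fraction $1/(1+\Delta)$ of the optimum, and also half of the optimum for the square of the graph. We give a simpler proof of the whole theorem.

### 1.1 Our contribution

A good peptide can be left out because a neighbor was chosen or because the budget ran out. The original proof treats both cases by assigning the missed peptide to a chosen one. It first assigns neighbors, then distributes the leftovers, and then argues that the leftovers fit. This is done once for each of two benchmarks. The ratio $1-e^{-1}$ rests on a third argument, which is cited.

We instead list the chosen peptides and the benchmark peptides *together*, in the order in which they stop being candidates. Each contributes at most the gain of the round that removed it, and each survivor contributes at most the gain of the next round. Summing gives one inequality (Theorem 2), and the three guarantees are its cases $d=0$, $d=1$ and $d=\Delta$.

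On a graph without edges, this is the usual proof of the ratio $1-e^{-1}$. The other two guarantees need only the choice of order, a count of neighbors, and the fact that greedy gains do not increase.

### 1.2 Related work

The ratio $1-e^{-1}$, and the recurrence from which we obtain it, are due to Nemhauser, Wolsey, and Fisher (1978). Fisher, Nemhauser, and Wolsey (1978) proved the greedy ratio $1/(p+1)$ for matroid intersections and $p$-systems; see also Calinescu et al. (2011). For $\Delta>0$ the feasible designs form a $\Delta$-system, so the ratio $1/(1+\Delta)$ also follows from that theory. The idea of grouping optimal elements by the round in which they become unavailable comes from these analyses.

The shortest earlier route that we know uses the exchange argument for extendible systems (Mestre 2006; Calinescu et al. 2011), which can be adapted to both bounds for $\Delta>0$. It maintains a shrinking copy of the optimum and chooses elements to evict from it in each round, including elements evicted only to respect the budget. It yields only $1/2$ when $\Delta=0$, so the argument for $1-e^{-1}$ must still be given separately. Our proof keeps only the latter argument and needs no exchanges. It does use the graph structure, and we do not claim it for general $p$-systems.

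Two other ingredients have precedents. Subtracting the next greedy gain amounts to using it as the dual variable of the budget, as in the dual-fitting analysis of Chakrabarty and Cote (2023, Section 2.4). Sums of incremental values along an ordering, and charges from rejected vertices to selected neighbors, appear in Chekuri and Quanrud (2023), who analyze other algorithms for independent sets without a budget. Our contribution is the combination that proves all three bounds at once. We have not seen Theorem 2 stated elsewhere.

### 1.3 Presentation

Section 2 sets up the problem, and Section 3 gives the algorithm and the inequality. Section 4 states the guarantees, and Section 5 discusses them. Appendix A contains all proofs.

## 2 Vaccine design is a constrained submodular problem

### 2.1 Preliminaries

Let $\mathcal P$ be a finite set of peptides. For $F:2^{\mathcal P}\to\mathbb R^{\ge0}$ and $p\notin S$, write
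$$F(p\mid S)=F(S\cup\{p\})-F(S).$$
The function $F$ is *monotone* if these increments are non-negative. It is *submodular* if $F(p\mid T)\le F(p\mid S)$ whenever $S\subseteq T$ and $p\notin T$.

Let $\mathcal G$ be a simple graph on $\mathcal P$ with maximum degree $\Delta$. Its square $\mathcal G^2$ joins distinct vertices at distance at most two in $\mathcal G$.

### 2.2 A concave utility gives a submodular objective

Let $\mathcal M$ be a finite set of genotypes with weights $w(m)\ge0$. Let $X_{p,m}\in\{0,1\}$ be the random indicator that genotype $m$ displays peptide $p$. The joint distribution of these indicators is arbitrary. Given a non-decreasing concave $U:\mathbb R^{\ge0}\to\mathbb R^{\ge0}$ with $U(0)=0$, the objective is
$$\mathcal F_U(S)=\sum_{m\in\mathcal M}w(m)\,\mathbb E\big[U(H_m(S))\big],\qquad H_m(S)=\sum_{p\in S}X_{p,m}.$$

We use only the following standard fact about it, which is Theorem 2 of Dai and Gifford.

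**Theorem 1.** *The function $\mathcal F_U$ is monotone and submodular, and $\mathcal F_U(\emptyset)=0$.*

From now on, $F$ is any function with these three properties.

### 2.3 Designs are small independent sets

Fix an integer $k\ge1$. Let $S^*$ maximize $F$ over independent sets of $\mathcal G$ with at most $k$ members. Define $S_2^*$ in the same way using $\mathcal G^2$.

## 3 Methods

### 3.1 Each greedy round removes one peptide and its neighbors

**Algorithm 1 (Optivax-P; Dai and Gifford 2023).** Start with $S_0=\emptyset$ and with every peptide a candidate. In round $i=1,2,\dots$:

1. Choose a candidate $x_i$ that maximizes $F(x_i\mid S_{i-1})$, breaking ties arbitrarily.
2. Set $S_i=S_{i-1}\cup\{x_i\}$.
3. Remove $x_i$ and its remaining neighbors from the candidates.

A round with no candidates is *idle* and sets $S_i=S_{i-1}$. The output is $\hat S=S_k$, and later rounds serve only for the analysis.

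The *gain* of round $i$ is $g_i=F(S_i)-F(S_{i-1})\ge0$. Thus $F(S_t)=g_1+\dots+g_t$.

### 3.2 One inequality describes the whole run

**Theorem 2.** *Let $O$ be a set of at most $k$ peptides, and suppose that every peptide has at most $d$ neighbors in $O$. Then for every integer $t\ge0$,*
$$F(O)\le(1+d)\,F(S_t)+(k-dt)\,g_{t+1}.\tag{1}$$

## 4 Results

### 4.1 The three guarantees are three values of $d$

**Theorem 3 (Dai and Gifford).** *For every monotone submodular $F$ with $F(\emptyset)=0$, and in particular for $F=\mathcal F_U$, the output of Optivax-P satisfies:*

1. *$F(\hat S)\ge(1-e^{-1})\,F(S^*)$ when $\Delta=0$;*
2. *$F(\hat S)\ge\max\Big(\dfrac{F(S_2^*)}{2},\ \dfrac{F(S^*)}{1+\Delta}\Big)$ when $\Delta>0$.*

### 4.2 The degree bound is reached early

Theorem 2 does not require $O$ to be independent, and the last term of (1) is non-positive as soon as $dt\ge k$. For $\Delta>0$, taking $d=\Delta$ therefore gives
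$$F\big(S_{\lceil k/\Delta\rceil}\big)\ \ge\ \frac1{1+\Delta}\,\max_{|O|\le k}F(O).$$
So the first $\lceil k/\Delta\rceil$ rounds already secure the ratio $1/(1+\Delta)$, even against designs that ignore the graph.

## 5 Discussion

The constants in part 2 of Theorem 3 cannot be improved for this algorithm. Let $\mathcal G$ consist of a star with center $c$ and $\Delta\ge1$ leaves, together with an isolated vertex $c'$. Give each leaf a genotype that displays only that leaf, and add one genotype that displays exactly $c$ and $c'$. Take unit weights, $U(x)=\min(x,1)$ and $k=\Delta+1$. The algorithm may choose $c$ and then $c'$, for a value of $1$. On the same instance, $\mathcal F_U(S_2^*)=2$ and $\mathcal F_U(S^*)=1+\Delta$.

Dai and Gifford also prove hardness results that apply to all polynomial time algorithms. These are independent of Theorem 3, and we have not revisited them.

## A Proofs

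### A.1 Proof of Theorem 1

Since $U(0)=0$, we have $\mathcal F_U(\emptyset)=0$. For $p\notin S$,
$$\mathcal F_U(p\mid S)=\sum_{m\in\mathcal M} w(m)\,\mathbb E\Big[X_{p,m}\big(U(H_m(S)+1)-U(H_m(S))\big)\Big].$$
The difference $U(h+1)-U(h)$ is non-negative and, by concavity, non-increasing in $h$. Enlarging $S$ cannot decrease $H_m(S)$. Hence $\mathcal F_U(p\mid S)$ is non-negative and non-increasing in $S$. ∎

### A.2 Proof of Theorem 2

*Proof sketch.* Build $S_t\cup O$ in order of removal. Each peptide adds at most $g_{t+1}$, except for at most $1+d$ peptides from each round $i\le t$, which may add up to $g_i$.

*Proof.* If $p$ is a candidate at the start of round $i$, and $T\supseteq S_{i-1}$ does not contain $p$, then submodularity and the greedy choice give
$$F(p\mid T)\le F(p\mid S_{i-1})\le g_i.\tag{2}$$
In particular, $g_{t+1}\le g_i$ for all $i\le t$: either round $t+1$ is idle and $g_{t+1}=0$, or (2) applies with $p=x_{t+1}$ and $T=S_t$.

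Starting from the empty set, add the at most $k+t$ members of $S_t\cup O$ one at a time. Take first those removed in round $1$, then those removed in round $2$, and so on through round $t$, and finally the survivors. The order within each group is arbitrary.

A member removed in round $i\le t$ comes after all of $S_{i-1}$, so by (2) it adds at most $g_i$. A survivor comes after all of $S_t$ and is a candidate in round $t+1$, so it adds at most $g_{t+1}$. Round $i$ removes at most $1+d$ members, since each is either $x_i$ or a neighbor of $x_i$ in $O$. Using monotonicity and summing the increments,
$$
\begin{aligned}
F(O)\le F(S_t\cup O)&\le(k+t)\,g_{t+1}+(1+d)\sum_{i=1}^{t}(g_i-g_{t+1})\\
&=(1+d)\,F(S_t)+(k-dt)\,g_{t+1}.\qquad∎
\end{aligned}
$$

### A.3 Proof of Theorem 3

*Proof sketch.* For $d=0$, inequality (1) says that each round closes at least a fraction $1/k$ of the remaining gap. For $d\ge1$, its last term can be dropped at $t=k$.

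*Proof.* Suppose $\Delta=0$, and put $r_t=F(S^*)-F(S_t)$. With $O=S^*$ and $d=0$, inequality (1) reads $r_t\le k(r_t-r_{t+1})$. Thus $r_{t+1}\le(1-1/k)\,r_t$, and
$$F(S^*)-F(\hat S)=r_k\le(1-1/k)^k\,r_0\le e^{-1}F(S^*).$$

Suppose $\Delta>0$. For $d\ge1$ and $t=k$, inequality (1) gives
$$F(O)\le(1+d)\,F(\hat S).$$
For $O=S^*$ we may take $d=\Delta$. For $O=S_2^*$ we may take $d=1$, because two neighbors of the same peptide are adjacent in $\mathcal G^2$. These are the two bounds of part 2. ∎
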